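\documentclass{epl2}

\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}

\title{Existence and attractivity of asynchronous states in sparse populations of order-preserving pulse-coupled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\shorttitle{Asynchronous states of sparsely connected oscillators}
\institute{}

\abstract{We study the population model of Rothkegel and Lehnertz for sparsely connected $\delta$-pulse-coupled oscillators. For every non-decreasing phase transition curve, we prove that a stationary solution exists if and only if the product of mean degree and rotation number is smaller than one, and that it is then unique. Suppose in addition that the phase response is non-increasing between reset and threshold. Then the stationary solution attracts all solutions that exist for all times without avalanches, unless an explicit resonance condition holds, in which case there is a continuum of periodic solutions. Convergence is exponential if the slope of the response lies strictly between $-1$ and $0$ on a set of positive measure. Weak coupling is not required, and we give conditions that exclude avalanches. For integrate-and-fire-like responses with a rational offset of modulus below one, the stationary solution at zero slope becomes linearly unstable at every sufficiently small positive slope.}

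\maketitle

Oscillators that interact through brief pulses serve as models for pacemaker cells, fireflies, and neurons \cite{Peskin,MS}. A large population can be described by a density, and asynchronous firing then corresponds to a stationary solution of an evolution equation \cite{AvV,Omurtag}. The theory is most complete in the mean-driven limit, where pulses are infinitesimal. In this limit, Mauroy and Sepulchre \cite{Mauroy} characterized the stationary solutions. They and Carrillo \textit{et al.}~\cite{CDRZ} also proved convergence for decreasing phase responses, under conditions on the curvature of the response and on the initial data. In sparse networks, pulses remain finite and the equation is non-local. For leaky integrate-and-fire neurons with finite pulses and external input, blow-up is known for strong coupling \cite{DH} and global stability for weak coupling \cite{DG}. Numerical work shows that finite pulses create weakly damped modes which a diffusion approximation misses \cite{Goldobin}. For phase oscillators, Rothkegel and Lehnertz \cite{RL} introduced the model considered below. They showed that its stationary solution is unique and gave a criterion for its existence, provided that the phase transition curve is non-decreasing and crosses the identity from below. They examined stability numerically.

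This Letter strengthens their theorem in two respects. We remove the crossing assumption, and we identify the threshold for existence as the reciprocal of a rotation number. For non-increasing phase responses, we then determine exactly when uniqueness can be improved to attraction of all global solutions, for pulses of any size and all mean degrees below the threshold. To our knowledge, no stability theorem was previously available for this model. We first state the results and apply them to integrate-and-fire-like oscillators. The proofs follow at the end.

Let each oscillator have an unwrapped phase $\phi$ which grows with unit speed, and let it fire on reaching an integer. A pulse moves the phase to $R(\phi)=\phi+\Delta(\phi)$, where the phase response curve (PRC) $\Delta$ has period $1$. Pulses arrive as a Poisson process whose rate $\lambda(t)$ is the firing rate multiplied by the mean degree $m>0$. Unless stated otherwise, the phase transition curve $R$ is \emph{non-decreasing on $\mathbb{R}$}. It may have jumps and flat pieces, and we take it to be right-continuous. Its generalized inverse $S(\phi)=\min\{y \mid R(y)\geq\phi\}$ is non-decreasing and left-continuous, and
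\begin{equation}\label{eq:S}
R(y)\geq\phi \iff y\geq S(\phi), \qquad S(\phi+1)=S(\phi)+1 .
\end{equation}
The rotation number $\omega=\lim_{n\to\infty}R^n(\phi)/n$ exists and does not depend on $\phi$ \cite{RT,Brette}. It satisfies
\begin{equation}\label{eq:rot}
|R^n(\phi)-\phi-n\omega|\leq1 ,
\end{equation}
because the supremum of $R^n(\phi)-\phi$ is subadditive in $n$, the infimum is superadditive, and the two differ by at most $1$.

We write the model in terms of $G(\phi,t)=\int_0^\phi\rho(y,t)\,dy$, where $\rho$ is the periodic phase density. The flux of \cite{RL} is $J=\rho+\lambda(G-G\circ S)$, and $\lambda=mJ(1)$. Integrating the continuity equation gives
\begin{equation}\label{eq:pde}
\partial_tG+\partial_\phi G=\lambda\,\A G,\qquad G(0,t)=0,\qquad \A G:=\frac1m+G\circ S-G .
\end{equation}
We call a continuous non-decreasing function $H$ with $H(\phi+1)=H(\phi)+1$ a \emph{profile}. A \emph{solution} consists of a continuous family of profiles $G(\cdot,t)$ and a continuous non-decreasing function $\Lambda$ with $\Lambda(0)=0$ such that, for all $\xi$ and $t$,
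\begin{equation}\label{eq:mild}
G(\xi+t,t)=G_0(\xi)+\int_0^t\A G(\xi+u,u)\,d\Lambda(u),\qquad G(0,t)=0 .
\end{equation}
This is \eqref{eq:pde} integrated along characteristics, with $d\Lambda=\lambda\,dt$. An avalanche, in which a finite fraction of the population fires at once, would be a jump of $\Lambda$ and terminates a solution. A solution is \emph{global} if it exists for all $t\geq0$. It is \emph{stationary} if $G(\cdot,t)=G_*$ and $\Lambda(t)=\lambda_*t$, and we then write $\rho_*=G_*'$. Our first result is the following.

\smallskip\noindent\textbf{(I)} \textit{Let $R$ be non-decreasing. A stationary solution exists if and only if}
\begin{equation}\label{eq:threshold}
m\,\omega<1 ,
\end{equation}
\textit{and it is then unique. If $m\omega>1$, no solution exists beyond $t=1+2/(m\omega-1)$. If $m\omega\geq1$ and $R$ maps $[0,1)$ into $[0,1]$, no solution exists on the closed time interval $[0,1]$.}
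\smallskip

If $R$ crosses the identity from below at $\varphi$, it maps $[\varphi,\varphi+1)$ into $[\varphi,\varphi+1]$. Then $\omega=1/K$, where $K\leq\infty$ is the number of pulses that take $\varphi$ to $\varphi+1$, and \eqref{eq:threshold} reduces to the criterion $m<K$ of \cite{RL}. Statement (I) also covers curves without a crossing, such as those of strictly positive continuous PRCs, for which $\omega$ can be any positive number.

Monotonicity of $R$ cannot be omitted for any $m>1$. To see this, let $R=1$ on $[0,\epsilon)$ and $R(\phi)=\phi$ on $[\epsilon,1)$. A stationary density has the form $(\lambda/m)e^{-\lambda\min\{\phi,\epsilon\}}$, and it is normalized if $1-e^{-\lambda\epsilon}+(1-\epsilon)\lambda e^{-\lambda\epsilon}=m$. The left-hand side vanishes at $\lambda=0$, tends to $1$ as $\lambda\to\infty$, and exceeds $m$ at $\lambda=1/\epsilon$ if $\epsilon$ is small. There are then at least two stationary solutions.

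To describe the dynamics, we assume that the PRC is non-increasing between reset and threshold. Together with the monotonicity of $R$, this means
\begin{equation}\label{eq:mono}
0\leq R(y)-R(x)\leq y-x \quad\mbox{for } 0\leq x\leq y<1 .
\end{equation}
The PRC may have either sign, and neither smoothness nor convexity is assumed. We call $R$ \emph{resonant} if, for some integer $q\geq1$,
\begin{equation}\label{eq:resonant}
R(0),\ R(1/q),\ \ldots,\ R((q-1)/q),\ R(1^-)\ \in\ q^{-1}\Z .
\end{equation}
By \eqref{eq:mono}, a resonant $R$ is a staircase. On each interval $[j/q,(j+1)/q)$, it is either a constant in $q^{-1}\Z$ or a translation by an element of $q^{-1}\Z$. In particular, resonance is excluded if
\begin{equation}\label{eq:slope}
-1<\Delta'<0 \quad\mbox{on a set of positive measure.}
\end{equation}
With $\|\cdot\|$ denoting the supremum norm, our main result reads as follows.

\smallskip\noindent\textbf{(II)} \textit{Assume \eqref{eq:threshold} and \eqref{eq:mono}. There is a constant $C$ such that every solution satisfies $\|G(\cdot,t)-G_*\|\leq C\|G_0-G_*\|$ as long as it exists. Moreover:}

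\textit{(a) If $R$ is not resonant, then $\|G(\cdot,t)-G_*\|\to0$ as $t\to\infty$, uniformly over all global solutions.}

\textit{(b) If \eqref{eq:slope} holds, there are $C,\gamma>0$, depending only on $R$ and $m$, such that every global solution satisfies}
\begin{equation}\label{eq:exp}
\|G(\cdot,t)-G_*\|\leq Ce^{-\gamma t}\|G_0-G_*\| .
\end{equation}

\textit{(c) If $R$ satisfies \eqref{eq:resonant}, then every positive continuous function with period $1/q$ and mean $\lambda_*$ is the rate $\lambda(t)$ of a periodic solution. Unless this function is constant, the solution does not converge to $G_*$.}
\smallskip

Parts (a) and (b) concern global solutions, so it is useful to know when avalanches are impossible.

\smallskip\noindent\textbf{(III)} \textit{Assume \eqref{eq:mono}, and let $G_0$ be a profile with $G_0(0)=0$. The solution starting from $G_0$ exists, is unique, and is global in each of the following cases:}

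\textit{(a) $\Delta(1^-)<0\leq\Delta(0)$.}

\textit{(b) $G_0$ has a density which is bounded above and away from zero, and $\inf\A G_0>0$.}

\noindent\textit{If \eqref{eq:threshold} and \eqref{eq:slope} hold in case (b), then $|\lambda(t)-\lambda_*|+\|\rho(\cdot,t)-\rho_*\|_{L^\infty}\leq Ce^{-\gamma t}$ for almost all $t$, with $C,\gamma>0$ that may depend on $G_0$.}
\smallskip

The condition $\inf\A G_0>0$ says that the fraction of oscillators which one pulse would carry forward across a given phase stays below $1/m$, uniformly in that phase. It holds for $G_*$ and thus for all profiles near $G_*$. It holds for every profile if $\Delta\leq0$, and also if $m<1$ and $\Delta\leq1$.

\smallskip

As an application, consider the integrate-and-fire-like oscillators of \cite{RL}, whose PRC on $[0,1)$ is
\begin{equation}\label{eq:IF}
\Delta(\phi)=\max\{\min\{a\phi+b,1-\phi\},-\phi\},\qquad a\geq-1 .
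\end{equation}
Here $R$ maps $[0,1)$ into $[0,1]$. Let $K\leq\infty$ be the number of pulses that take $0$ to $1$. By (I), global solutions exist precisely if $m<K$. For $m\geq K$, every solution breaks down within one intrinsic period.

Let $m<K$. If $-1<a<0$ and $-1-a<b<1$, then \eqref{eq:mono} and \eqref{eq:slope} hold, and all global solutions converge exponentially. If also $a+b<0$, then $K=\infty$ and (IIIa) applies. In this region the asynchronous state therefore attracts every initial density, for every mean degree. On the line $a=0$ with $|b|<1$, the curve $R$ is resonant exactly when $b$ is rational. All global solutions thus converge for irrational $b$, whereas a continuum of periodic solutions exists for rational $b$. At these resonances, stability is lost as soon as \eqref{eq:mono} is violated.

\smallskip\noindent\textbf{(IV)} \textit{In \eqref{eq:IF}, let $|b|<1$ and $qb\in\Z$ for an integer $q\geq1$. If $b>0$, assume $m<\lceil1/b\rceil$. For all sufficiently small $a>0$, the stationary solution exists, and the linearization of \eqref{eq:pde} around it has an eigenvalue}
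\begin{equation}\label{eq:eigen}
\sigma=2\pi iq+\zeta_0a+o(a)\quad\mbox{\textit{with}}\quad \mathrm{Re}\,\zeta_0>0 .
\end{equation}

In \cite{RL}, it was argued that random pulses broaden a perturbation and thereby stabilize the asynchronous state for small $a$ and large $|b|$, and a line of Andronov-Hopf bifurcations was computed. Statement (IV) shows that the stability diagram has a finer structure. The unstable region reaches down to $a=0$ at every rational $b$ in the stated range, through modes that oscillate about $q$ times per intrinsic period. This does not exclude stability at intermediate values of $a$.

In summary, the rotation number decides the existence of the unique asynchronous state for all order-preserving pulses. For non-increasing PRCs, this state attracts all global solutions, with the resonant staircases as the only exceptions. We have not continued solutions through avalanches, and the Andronov-Hopf line of \cite{RL} remains a numerical finding.

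\smallskip

The remainder of this Letter contains the proofs. We begin with the stationary part of (I). By \eqref{eq:mild}, a stationary solution has a positive rate and a bounded density. For fixed $\lambda>0$, we therefore look for a profile $G$ with $G(0)=0$ and density $\rho$, and for a constant $c$, such that
\begin{equation}\label{eq:cell}
\rho/\lambda+G-G\circ S=c .
\end{equation}
The stationary solutions are those with $c=1/m$. By \eqref{eq:S}, the derivative of $G\circ S$ is the image measure $R_\#\rho$ on the circle. Hence \eqref{eq:cell} holds for some $c$ if and only if $\rho'+\lambda\rho=\lambda R_\#\rho$, that is,
\begin{equation}\label{eq:fixed}
\rho=\chi_\lambda*R_\#\rho,\qquad \chi_\lambda(\phi)=\frac{\lambda e^{-\lambda\phi}}{1-e^{-\lambda}}\quad(0\leq\phi<1),
\end{equation}
where $*$ is convolution on the circle. The right-hand side contracts $L^1$ distances between probability densities by the factor $1-\inf\chi_\lambda$. For fixed $\rho$, it is continuous in $\lambda$ and, with respect to uniform convergence, in $R$. There is thus exactly one solution $\rho_\lambda$, and it depends continuously in $L^1$ on $\lambda$ and $R$. It lies between $\inf\chi_\lambda>0$ and $\sup\chi_\lambda$. We denote its profile by $G_\lambda$ and choose the version of $\rho_\lambda$ for which \eqref{eq:cell} holds everywhere. This version is left-continuous, so it is the left derivative of $G_\lambda$.

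If $Y\in[0,1)$ has density $\rho_\lambda$, then $G_\lambda(\phi)=\mathbb{E}\lceil\phi-Y\rceil$ and, by \eqref{eq:S}, $G_\lambda(S(\phi))=\mathbb{E}\lceil\phi-R(Y)\rceil$. Integrating \eqref{eq:cell} over a period gives
\begin{equation}\label{eq:c}
c(\lambda)=\frac1\lambda+\int_0^1\Delta(\phi)\rho_\lambda(\phi)\,d\phi .
\end{equation}
Thus $c$ is continuous and diverges as $\lambda\to0$. It is also strictly decreasing. Indeed, let $\lambda<\mu$, and let $\phi$ maximize the periodic function $G_\lambda-G_\mu$. At this point, $\rho_\lambda\geq\rho_\mu>0$ and $G_\lambda-G_\lambda\circ S\geq G_\mu-G_\mu\circ S$, so \eqref{eq:cell} yields $c(\lambda)>c(\mu)$.

It remains to show that $c(\infty)=\omega$. Since $S(R(y))\leq y$, eq.~\eqref{eq:cell} at $R(y)$ gives $G_\lambda(R(y))-G_\lambda(y)\leq c(\lambda)$. Summing along an orbit, we find $\omega\leq c(\lambda)$. For the converse, let $Y_0=Y$ and $Y_{k+1}=R(Y_k)+E_k/\lambda$ with independent standard exponential variables $E_k$. By \eqref{eq:fixed}, each $Y_k$ has density $\rho_\lambda$ modulo $1$, so $\mathbb{E}(Y_n-Y_0)=nc(\lambda)$ by \eqref{eq:c}. Let $\tilde Y_k$ obey the same recursion with $\tilde Y_0=1$. Then $Y_n\leq\tilde Y_n$. As $R$ is monotone and right-continuous, $\tilde Y_n$ decreases to $R^n(1)$ when $\lambda\to\infty$. Dominated convergence gives $nc(\infty)\leq R^n(1)$ for all $n$, and hence $c(\infty)\leq\omega$. So $c$ maps $(0,\infty)$ bijectively onto $(\omega,\infty)$, which proves the first assertion of (I).

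For the bounds on the lifetime in (I), we apply variation of constants to \eqref{eq:mild}. For $s\leq t$,
\begin{equation}\label{eq:duhamel}
e^{\Lambda(t)}G(\phi,t)=e^{\Lambda(s)}G(\phi-t+s,s)+\int_s^te^{\Lambda(u)}\Big[\frac1m+G(S(\phi-t+u),u)\Big]d\Lambda(u).
\end{equation}
With $s=0$, monotonicity in $\phi$ shows that $\hat G=e^\Lambda(G-\Lambda/m)$ satisfies $\hat G(\phi,t)\leq G_0(\phi)+\int_0^t\hat G(S(\phi),u)\,d\Lambda(u)$. We iterate this inequality. The remainder after $k$ steps is $O(k\Lambda^k/k!)$, and $G_0(S^k(0))\leq S^k(0)+1\leq2-k\omega$ by \eqref{eq:S} and \eqref{eq:rot}. Therefore
\begin{equation}
-\frac\Lambda m=e^{-\Lambda}\hat G(0,t)\leq e^{-\Lambda}\sum_{k\geq0}\frac{\Lambda^k}{k!}(2-k\omega)=2-\omega\Lambda .
\end{equation}
For $m\omega>1$, this gives $\Lambda/m\leq2/(m\omega-1)$. Moreover, $\omega>0$ implies $R(\phi)>\phi$ for all $\phi$, so that $S(\phi)\leq\phi$ and $\A G\leq1/m$. Equation \eqref{eq:mild} with $\xi=-t$ then yields $t\leq1+\Lambda/m$, which is the first bound.

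Now let $R$ map $[0,1)$ into $[0,1]$, and let $\omega>0$. Then $R^K(0)=1$ with $K=1/\omega$. We claim that $G(\phi,t)\leq k/m$ whenever $\phi\leq\min\{t,R^k(0)\}$, with strict inequality for $k\geq1$. This is clear if $\phi\leq0$, which includes the case $k=0$. Otherwise we use \eqref{eq:duhamel} with $s=t-\phi$. Its first term vanishes, and $S(\phi-t+u)\leq\min\{u,R^{k-1}(0)\}$. By induction, $G(\phi,t)\leq(1-e^{\Lambda(s)-\Lambda(t)})k/m<k/m$. A solution on $[0,1]$ thus has $1=G(1,1)<K/m$, that is, $m\omega<1$. This completes the proof of (I).

The proofs of (II) and (III) rest on a comparison principle, for which we assume \eqref{eq:mono} from now on. We measure time by the number of pulses, a device used for related models in \cite{TW,DZ,CDRZ}. We also use the classical link between order preservation, translation invariance, and non-expansiveness \cite{CT}. A contraction estimate for the oscillation of a difference of quantile functions was recently obtained for a diffusive inhibitory model \cite{Contraction}.

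By \eqref{eq:mild}, $G(\xi+t,t)$ depends on $t$ only through $\tau=\Lambda(t)$. We denote it by $F(\xi,\tau)$ and put $p(\tau)=-\min\{t\mid\Lambda(t)=\tau\}$, which is the position of the threshold in the rotating frame. Then, in integrated form for each $\xi$,
\begin{equation}\label{eq:F}
\partial_\tau F=\frac1m+T_pF-F,\qquad F(p(\tau),\tau)=0,\qquad T_pH(\xi):=H(p+S(\xi-p)) .
\end{equation}
We call a continuous family of profiles that satisfies \eqref{eq:F} with a monotone $p$ a \emph{trajectory}. Translates of trajectories in $\xi$ or $\tau$ are trajectories. Since $e^\tau F(\xi,\tau)-F(\xi,0)$ is non-decreasing in $\xi$, a trajectory that is strictly increasing at $\tau=0$ remains so.

Consider profiles $F_1\leq F_2$ with zeros $p_1\geq p_2$, and let $V=F_2-F_1$. For given $\xi$, we set
\begin{equation}
x_i=\xi-p_i,\qquad z_i=S(x_i),\qquad y_i=p_i+z_i,\qquad f=F_2(y_2)-F_1(y_1),
\end{equation}
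so that $z_1\leq z_2$ and $f=T_{p_2}F_2(\xi)-T_{p_1}F_1(\xi)$. If $[z_1,z_2]$ contains an integer $k$, then
\begin{equation}\label{eq:caseA}
f=[F_2(y_2)-F_2(p_2+k)]+[F_1(p_1+k)-F_1(y_1)],
\end{equation}
and both brackets are non-negative. Otherwise $z_1$ and $z_2$ lie strictly between two consecutive integers, where $R$ is continuous. Then $R(z_i)=x_i$ and $y_i=\xi-\Delta(z_i)$. Hence $y_1\leq y_2$ by \eqref{eq:mono}, and
\begin{equation}\label{eq:caseB}
f\geq V(y_i)\quad\mbox{and}\quad f\geq F_i(y_2)-F_i(y_1)\qquad\mbox{for } i=1,2 .
\end{equation}
In both cases, $f\geq0$.

Let $F_1,F_2$ be trajectories with $F_1<F_2$ everywhere at $\tau=0$. As long as this inequality holds, we have $p_1>p_2$ and
\begin{equation}\label{eq:V}
\partial_\tau(e^\tau V)=e^\tau f\geq0 .
\end{equation}
The minimum of the periodic function $V$ can therefore never reach zero. If only $F_1\leq F_2$ at $\tau=0$, but one of the two is strictly increasing, we translate that one slightly and pass to the limit. This gives $F_1\leq F_2$ for all $\tau$. Strict monotonicity then implies $p_1\geq p_2$, so \eqref{eq:caseA}--\eqref{eq:V} remain valid. This is the comparison principle.

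We next derive the stability estimate in (II). Call a trajectory $F^\circ$ \emph{regular} if, for some $r\in(0,1]$, all difference quotients of $F^\circ$ in $\xi$ and of $-p^\circ$ in $\tau$ lie in $[r,1/r]$. Let $F$ be any other trajectory, and let $[\alpha(\tau),\beta(\tau)]$ be the range of $(F^\circ)^{-1}(F(\xi))-\xi$ at time $\tau$. This is the smallest interval for which
\begin{equation}\label{eq:trap}
F^\circ(\xi+\alpha,\tau)\leq F(\xi,\tau)\leq F^\circ(\xi+\beta,\tau)\quad\mbox{for all }\xi .
\end{equation}
It contains $p^\circ-p$. Its length $d(\tau)$ is at most $1$, because $(F^\circ)^{-1}\circ F$ is a profile. By comparison, the intervals are nested, so $d$ is non-increasing.

The stationary trajectory $F^\circ=G_*(\xi+\tau/\lambda_*)$, $p^\circ=-\tau/\lambda_*$, is regular. With this reference, $[\alpha,\beta]$ is the range of
\begin{equation}
G_*^{-1}(G(\phi,t))-\phi+t-\Lambda(t)/\lambda_* .
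\end{equation}
The first two terms vanish at $\phi=0$. Together with the nesting, this shows
\begin{equation}\label{eq:equiv}
|t-\Lambda(t)/\lambda_*|\leq1,\qquad r\|G(\cdot,t)-G_*\|\leq d(\Lambda(t))\leq\frac2r\|G(\cdot,t)-G_*\| .
\end{equation}
The stability estimate follows with $C=2/r^2$. For (IIa) and (IIb), it suffices to prove the corresponding decay of $d$.

To this end, we return to a general regular $F^\circ$ and introduce the two gaps
\begin{equation}
V^+=F^\circ(\xi,\tau)-F(\xi-\beta(0),\tau),\qquad V^-=F(\xi-\alpha(0),\tau)-F^\circ(\xi,\tau).
\end{equation}
Each is a difference $F_2-F_1$ of ordered trajectories, with $F_2=F^\circ$ for $V^+$ and $F_1=F^\circ$ for $V^-$. Their sum is at most $1$, and
\begin{equation}\label{eq:gaps}
\int_0^1(V^++V^-)\,d\xi=d(0),\qquad d(\tau)\leq d(0)-r\min_\xi V^+-r\min_\xi V^- .
\end{equation}
The identity holds because translating a profile by $s$ changes its integral over a period by $s$. The inequality follows from the Lipschitz bound on $F^\circ$.

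Let $V$ be either gap, let $i$ be the index with $F_i=F^\circ$, and let $w(z)$ be the distance from $z$ to $\Z$. By \eqref{eq:caseA} and \eqref{eq:caseB},
\begin{equation}\label{eq:lower}
f\geq\min\{rw(z_i),V(y_i)\}\geq r\,w(S(x_i))\,V(\xi-x_i+S(x_i)) .
\end{equation}
This bound is linear in $V$ and does not involve the unknown threshold $p$. Define $\tau_n$ by $p^\circ(\tau_n)=p^\circ(0)-n$, so that $\tau_{n+1}-\tau_n\leq1/r$. Between $\tau_n$ and $\tau_{n+1}$, the variable $x_i=\xi-p^\circ$ runs once around the circle, and $d\tau\geq r\,dx_i$. We insert \eqref{eq:lower} into \eqref{eq:V}, bound $e^\tau V$ from below by its value at $\tau_n$, and integrate. By induction,
\begin{equation}\label{eq:conv}
V(\cdot,\tau_n)\geq\big(r^2e^{-1/r}\big)^n\,(\delta_0+\nu)^{*n}*V(\cdot,0).
\end{equation}
Here $\delta_0$ is the unit mass at $0$, and $\nu$ is the image on the circle of $w(S(x))\,dx$ under $x\mapsto x-S(x)$. The jump of $R$ at the integers does not contribute to $\nu$, as $w$ vanishes there. The substitution $x=R(z)$ thus shows that, for Borel sets $B$ of the circle,
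\begin{equation}\label{eq:nu}
\nu(B)=\int_0^1\mathbf{1}_B(\Delta(z))\,w(z)R'(z)\,dz .
\end{equation}

Statement (IIb) now follows from a minorization of Doeblin's type (cf.~\cite{DG}). Restrict the integral in \eqref{eq:nu} to the set in \eqref{eq:slope}. The resulting measure is non-zero, since $R'>0$ there. It is absolutely continuous, since $\Delta'=0$ almost everywhere on the preimage of a null set. Hence $\nu$ dominates a bounded non-zero density $\theta\geq0$. The function $\theta*\theta$ is continuous and is positive on some arc, so a higher convolution power of $\theta$ is bounded away from zero on the whole circle. By \eqref{eq:conv}, there are $n$ and $\kappa>0$ with $\min V^\pm(\cdot,\tau_n)\geq\kappa\int_0^1V^\pm(\xi,0)\,d\xi$. Then \eqref{eq:gaps} gives $d(n/r)\leq(1-r\kappa)d(0)$. Iteration yields
\begin{equation}\label{eq:ddecay}
d(\tau)\leq Ce^{-\gamma\tau}d(0),
\end{equation}
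where $C$ and $\gamma$ depend only on $R$ and $r$. With \eqref{eq:equiv}, this proves (IIb).

For (IIa), we take the stationary reference and suppose that $d(0)\geq d_0>0$. Both inequalities in \eqref{eq:trap} are attained, so each of $V^\pm(\cdot,0)$ has a maximum of at least $rd_0$. Since $F$ is monotone and $F^\circ$ is Lipschitz, each is at least $rd_0/2$ on an arc of length $\ell=r^2d_0/2$. We show that, after some time, one of the gaps is bounded below by a positive constant on the whole circle, where both the time and the constant depend only on $d_0$, $R$, and $m$. By \eqref{eq:gaps}, $d$ then drops by a fixed amount in a fixed time as long as $d\geq d_0$, and (IIa) follows.

Suppose first that the support of $\nu$ generates a dense subgroup of the circle. The supports of $(\delta_0+\nu)^{*n}$ increase with $n$. Their union is dense, because a closed subsemigroup of the circle is a group. We divide the circle into finitely many arcs shorter than $\ell/2$. For some $n$, all of them have positive mass under $(\delta_0+\nu)^{*n}$. Every arc of length $\ell$ contains one of them, so \eqref{eq:conv} gives the required bound.

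Otherwise $\nu$ is concentrated on $q^{-1}\Z$ for some $q$. The open set of $z\in(0,1)$ with $q\Delta(z)\notin\Z$ has finitely many components, since $\Delta$ is monotone. By \eqref{eq:nu}, $R$ is constant on each of them. If all these constants were rational, \eqref{eq:resonant} would hold for a multiple of $q$. Since $R$ is not resonant, it takes an irrational value $h$ on a maximal interval $[s_1,s_2)\subset[0,1)$ of positive length. We have $S(x)\leq s_1$ for $x\leq h$ and $S(x)\geq s_2$ for $x>h$. We choose $V=V^+$ if $s_2<1$, and $V=V^-$ if $s_2=1$. Whenever $x_1<h<x_2$ and the $x_i$ belonging to $F^\circ$ is sufficiently close to $h$, we have
\begin{equation}\label{eq:flat}
f\geq r(s_2-s_1).
\end{equation}
For $s_2=1$, this follows from \eqref{eq:caseA} with $k=1$. For $s_2<1$, maximality of the interval gives $z_2<1$. We then use \eqref{eq:caseA} with $k=0$ if $z_1\leq0$. If $z_1>0$, we use \eqref{eq:caseB} together with $y_2-y_1=\Delta(z_1)-\Delta(z_2)\geq s_2-s_1$.

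Now let $V(\xi,\tau)\geq v>0$. By \eqref{eq:V}, $V(\xi,\cdot)\geq ve^{-3\lambda_*}$ on $[\tau,\tau+3\lambda_*]$. After changing $\xi$ by an integer, we have $p^\circ(\tau')=\xi$ for some $\tau'$ in the middle third of this interval. Consider a short time span just after $\tau'$ if $V=V^+$, or just before $\tau'$ if $V=V^-$. Its length can be chosen in terms of $v$, $R$, and $m$ so that $0<\pm F^\circ(\xi,\cdot)<ve^{-3\lambda_*}$ and $|\xi-p^\circ|$ is as small as needed for \eqref{eq:flat}. During this span $F_1(\xi,\cdot)<0<F_2(\xi,\cdot)$, and hence $p_2<\xi<p_1$. Thus \eqref{eq:flat} applies at the point $\xi+h$, and \eqref{eq:V} gives $V(\xi+h,\tau+3\lambda_*)\geq v'$ with $v'>0$ depending only on $v$, $R$, and $m$. As $h$ is irrational, a fixed number of successive translates by $h$ of an arc of length $\ell$ cover the circle. Lower bounds obtained along the way persist by \eqref{eq:V}, up to a factor $e^{-3\lambda_*}$ per step. This proves (IIa).

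The periodic solutions in (IIc) can be written down explicitly. Given $\lambda(t)$ as in the statement, we set $\Lambda(t)=\int_0^t\lambda(u)\,du$ for all real $t$, and
\begin{equation}
G(\phi,t)=G_*(\psi_t(\phi)),\qquad \psi_t(\phi)=\frac{\Lambda(t)-\Lambda(t-\phi)}{\lambda_*} .
\end{equation}
The increasing homeomorphism $\psi_t$ fixes each point of $q^{-1}\Z$ and commutes with translation by $1/q$. It therefore commutes with the staircase $R$, and hence with $S$. It follows that $\A G(\cdot,t)=(\A G_*)\circ\psi_t$. Since $\psi_t(\xi+t)=\psi_0(\xi)+\Lambda(t)/\lambda_*$ and $G_*'=\lambda_*\A G_*$, eq.~\eqref{eq:mild} holds. The solution has period $1/q$, and $\psi_t$ is not the identity unless $\lambda$ is constant. This completes the proof of (II).

We turn to (IIIa). For a prescribed $\Lambda$, eq.~\eqref{eq:duhamel} with $s=0$ is a linear Volterra equation, and Picard iteration converges locally uniformly to its unique solution. The iterates are continuous families of profiles, because $d\Lambda$ has no atoms and $S$ has only countably many jumps. By assumption, $S=0$ on $(-\epsilon,0]$ with $\epsilon=-\Delta(1^-)>0$. For $t\leq\epsilon$, we thus have
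\begin{equation}
e^{\Lambda(t)}G(0,t)=G_0(-t)+\frac{e^{\Lambda(t)}-1}{m}+\int_0^te^{\Lambda(u)}G(0,u)\,d\Lambda(u).
\end{equation}
By Gronwall's lemma, $G(0,\cdot)$ vanishes on $[0,\epsilon]$ if and only if $\Lambda(t)=\ln(1-mG_0(-t))$ there. This function is continuous and non-decreasing. Repeating the step proves (IIIa).

For (IIIb), we use an order-preserving Euler scheme for \eqref{eq:F}. Let $H$ be strictly increasing with $H(\xi+1)=H(\xi)+1$, where jumps are now allowed. Let $p$ be the point at which $H$ changes sign, and let $\tilde H$ agree with $H$ except that $\tilde H(p+k)=k$ for $k\in\Z$. For $0<\varepsilon<1$, the function
\begin{equation}
\Phi H=(1-\varepsilon)H+\varepsilon T_p\tilde H+\varepsilon/m
\end{equation}
belongs to the same class, and $\Phi$ commutes with translations in $\xi$. The map $\Phi$ also preserves order. Indeed, $H_1\leq H_2$ implies $p_1\geq p_2$, and \eqref{eq:caseA} applies to the functions $\tilde H_i$. In the remaining case the $z_i$ are not integers, so $\tilde H_2(y_2)=H_2(y_2)\geq H_1(y_1)=\tilde H_1(y_1)$.

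Let $H^n=\Phi^nG_0$, with sign change at $p^n$. Put $v_-=\inf\A G_0/\sup G_0'>0$ and $v_+=\sup\A G_0/\inf G_0'$. Since $H^1-H^0=\varepsilon\A G_0$, the inequalities
\begin{equation}\label{eq:euler}
H^n(\xi+\varepsilon v_-)\leq H^{n+1}(\xi)\leq H^n(\xi+\varepsilon v_+)
\end{equation}
hold for $n=0$. Applying $\Phi$, we obtain them for all $n$. In particular, $\varepsilon v_-\leq p^n-p^{n+1}\leq\varepsilon v_+$. We also have $|H^{n+1}-H^n|\leq M\varepsilon$ with $M=1/m+1+\sup|S(\phi)-\phi|$, and therefore $H^n(\xi+\varepsilon v_-)-H^n(\xi)\leq M\varepsilon$.

Up to errors $O(\varepsilon)$, the functions $H^{\lfloor\tau/\varepsilon\rfloor}(\xi)$ and $p^{\lfloor\tau/\varepsilon\rfloor}$ are thus uniformly Lipschitz, and $\tilde H^n$ agrees with $H^n$. Along a sequence $\varepsilon\to0$, they converge locally uniformly to Lipschitz functions $F$ and $p$ with $F(p(\tau),\tau)=0$, $v_-\leq-\dot p\leq v_+$, and
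\begin{equation}\label{eq:shift}
F(\xi+sv_-,\tau)\leq F(\xi,\tau+s)\leq F(\xi+sv_+,\tau)\qquad(s\geq0).
\end{equation}
For fixed $\xi$, the function $S$ is continuous at $\xi-p(\tau)$ for all but countably many $\tau$. Dominated convergence in the summed scheme therefore shows that $F$ satisfies \eqref{eq:F}. With $\Lambda$ the inverse function of $-p$, we obtain the global solution $G(\phi,t)=F(\phi-t,\Lambda(t))$, and $1/v_+\leq\lambda\leq1/v_-$. By comparison, any other solution starting from $G_0$ has the same trajectory. As $F$ is strictly increasing, the condition $F(-t,\Lambda(t))=0$ then determines $\Lambda$. This proves uniqueness.

Assume now \eqref{eq:threshold} and \eqref{eq:slope} as well. By (IIb), $\A G$ converges uniformly and exponentially to $\A G_*=\rho_*/\lambda_*$. So $\partial_\tau F=\A G$ is eventually bounded away from zero, and \eqref{eq:shift} shows that $F$ is regular from some time on. From that time on, we apply \eqref{eq:ddecay} with $F$ as the reference and $F(\cdot,\cdot+s)$ as the second trajectory. By \eqref{eq:shift}, the intervals $[\alpha(\tau),\beta(\tau)]$ have length at most $Cse^{-\gamma\tau}$, with constants independent of $s>0$. Being nested, they contain $p(\tau+js)-p(\tau+js+s)$ for all integers $j\geq0$. They thus contain the limit of the averages of these numbers, which is $s/\lambda_*$ by \eqref{eq:equiv}. Consequently, both
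\begin{equation}
p(\tau)-p(\tau+s)-s/\lambda_*\quad\mbox{and}\quad F(\xi,\tau+s)-F(\xi+s/\lambda_*,\tau)
\end{equation}
are $O(se^{-\gamma\tau})$. Dividing by $s$ and letting $s\to0$, we find that $1/\lambda-1/\lambda_*$ and $\A G-\rho/\lambda_*$ are $O(e^{-\gamma\tau})$ almost everywhere. This proves the last assertion of (III).

Finally, we prove (IV). The hypotheses give $m\omega<1$ at $a=0$. By \eqref{eq:c}, $c$ depends continuously on $(\lambda,a)$, and it is strictly decreasing in $\lambda$. The stationary solution therefore persists for small $a$, and $\lambda_*$ and $G_*$ depend continuously on $a$. We omit the asterisks from now on. On $(0,1]$, the function $S$ equals $(\phi-b)/(1+a)$ truncated to $[0,1]$. Hence $\rho=\lambda\A G$ extends from $(0,1]$ to a Lipschitz function on $[0,1]$, which converges uniformly as $a\to0$. Let $D\subset(0,1)$ be the interval on which $0<S<1$, and put $P=\lambda\mathbf{1}_D\,\rho\circ S$. Then $\rho'+\lambda\rho=P/(1+a)$.

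We perturb $G$ in the direction $e^{\sigma t}g(\phi)$ and $\lambda$ in the direction $-\sigma\lambda e^{\sigma t}$. The linearization of \eqref{eq:pde} reads
\begin{equation}\label{eq:lin}
\sigma g+g'=\lambda(\mathbf{1}_D\,g\circ S-g)-\sigma\rho,\qquad g(0)=g(1)=0 .
\end{equation}
The substitution $g=e^{-\sigma\phi}(\rho+\eta)-\rho$ turns it into
\begin{equation}\label{eq:eta}
\eta'+\lambda\eta-\lambda\mathbf{1}_D\,e^{\sigma(\phi-S)}\eta\circ S=P\Big[e^{\sigma(\phi-S)}-1+\frac{a}{1+a}\big(1-e^{\sigma\phi}\big)\Big],
\end{equation}
with $\eta(0)=0$ and $\eta(1)=(e^\sigma-1)\rho(1)$. We put $\sigma=2\pi iq+a\zeta$ with $\zeta$ in a bounded set. On $D$ we have $\phi-S=b+aS$. Since $qb\in\Z$, it follows that $e^{\sigma(\phi-S)}=e^{a(\zeta b+\sigma S)}=1+O(a)$.

By variation of constants, eq.~\eqref{eq:eta} with $\eta(0)=0$ is a fixed point problem in $C[0,1]$. Its linear part has norm at most $(1+O(a))(1-e^{-\lambda})<1$ and converges strongly as $a\to0$. The solution is therefore unique and holomorphic in $\zeta$. At $a=0$, we define $L[\vartheta]=\eta(1)$ for $\vartheta\in L^1(0,1)$, where
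\begin{equation}\label{eq:L}
\eta'+\lambda\eta-\lambda\mathbf{1}_D\,\eta\circ S=\vartheta,\qquad\eta(0)=0 .
\end{equation}
The Neumann series shows that $L$ is real and that $L[\vartheta]\geq e^{-\lambda}\int_0^1\vartheta\,d\phi$ for $\vartheta\geq0$. Inserting $\eta=\phi\rho(\phi)$ into \eqref{eq:L} gives $\rho(1)=L[\rho]+bL[P]$.

As $a\to0$, the right-hand side of \eqref{eq:eta}, divided by $a$, converges in $L^1$ to $P(\zeta b+2\pi iqS+1-e^{2\pi iq\phi})$. Locally uniformly in $\zeta$, we thus obtain
\begin{equation}
\frac{\eta(1)-(e^\sigma-1)\rho(1)}{a}\ \longrightarrow\ L\big[P(2\pi iqS+1-e^{2\pi iq\phi})\big]-\zeta L[\rho],
\end{equation}
where all quantities on the right are taken at $a=0$. The limit has a simple zero $\zeta_0$, and
\begin{equation}
\mathrm{Re}\,\zeta_0=\frac{L[P(1-\cos2\pi q\phi)]}{L[\rho]}>0 .
\end{equation}
By Hurwitz's theorem, the boundary condition at $\phi=1$ is met for some $\zeta=\zeta_0+o(1)$. The corresponding $g$ is a non-zero Lipschitz solution of \eqref{eq:lin}, which proves (IV).

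\end{document}
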